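\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage[round]{natbib}

\newcommand{\av}{{\mathbf a}}
\newcommand{\ao}{{\mathbf a_0}}
\newcommand{\bv}{{\mathbf b}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\p}{{\mathbf p}}
\newcommand{\q}{{\mathbf q}}
\newcommand{\tv}{{\mathbf t}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\R}{\mathbb R}

\title{Flattening Monotonic Chains by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Basri and Jacobs: a bounded {\em monotonic chain} of $K$ flat $m$-dimensional segments that can be flattened into $\R^m$ is flattened exactly by a two-layer RELU network with $K+m-1$ hidden units. We replace their geometric construction of the weights by a short dimension count. The functions that are affine on every segment form a space of dimension at most $K+m$, and the hidden units and the constant are $K+m$ independent members of it. We then recover their error bound, under their assumptions on angles, for perturbations of any size and direction. Finally, we show that fewer units suffice for exact flattening whenever the chain spans more than $m$ dimensions.
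\end{abstract}

\section{Introduction}

The inputs to a neural network often have many coordinates but few underlying degrees of freedom. One would like to know how large a network must be to recover these. \citet{BJ} gave an answer for data on a {\em monotonic chain}, a bounded sequence of $K$ flat $m$-dimensional segments in which a hyperplane through each joint separates the earlier segments from the later ones. If the chain can be laid flat in $\R^m$, a network with one hidden layer of rectified linear units (RELU) can do so. It needs $m$ units for the first segment and one for each of the others.

We give a simpler proof of this theorem. The original proof carries an orthonormal frame along the chain. At each joint it rotates two neighboring frames into alignment, solves a matrix equation for the weights of a new unit, and verifies in a separate calculation that the embedded pieces meet. All of these steps can be dropped if we forget that a flattening preserves length and remember only that its coordinates are affine on each segment. Functions of that kind form a vector space, and the hidden units, together with the constant, are a basis of it.

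We first present this argument and count the parameters of the network. We then treat points off the chain. Under the angle conditions of Basri and Jacobs, their error bound turns out to hold throughout the input space. Last, we use the same basis to remove hidden units when only exactness on the chain is required. The proofs use nothing beyond elementary linear algebra.

\section{Prior Work}

\citet{Shaham} approximate functions on a manifold with networks that treat each chart separately. \citet{BJ} showed that along a monotonic chain the charts can share their units. The theorem, the choice of hidden layer, and the product estimate behind Section~\ref{sec:error} are theirs. We know of no earlier proof of the theorem other than their own.

Our method is borrowed from spline theory. On an interval, the functions $1$, $x$ and $\max(x-t_k,0)$ form the classical truncated power basis of the linear splines with knots $t_k$, and matching independent functions against a dimension is a standard way to obtain such bases \citep{Schumaker}. \citet{ChuiWang} find dimensions and bases for bivariate splines on simple cross-cut partitions.

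Another line of work asks which piecewise affine functions can be computed with one hidden layer. \citet{Arora} treat functions of one variable. \citet{ChuaDeng} and \citet{DK} give criteria for functions on $\R^d$. Closest to our setting, \citet{Huang} extends the truncated power basis to ordered sequences of regions of $\R^d$, adding one unit at a time. His ordering is essentially monotonicity in the case $m=d$. These results concern full-dimensional pieces. Our contribution is to observe that the spline count can be made on the chain itself, in any codimension, and that it then proves the flattening theorem outright.

\section{A Basis for Functions on a Monotonic Chain}
\label{sec:chains}

A {\em chain} is a bounded set $\C=S_1\cup\dots\cup S_K\subset\R^d$ in which each {\em segment} $S_k$ has an affine hull of dimension $m\ge1$, and each {\em joint} $S_k\cap S_{k+1}$ has an affine hull of dimension $m-1$. A {\em flattening} is a map $\phi:\C\to\R^m$ that agrees on each segment with an affine isometry of its hull, and that places consecutive segments on opposite sides of the image of their joint. Any translate of a flattening is again a flattening.

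\medskip\noindent
{\bf Definition:} A chain is {\em monotonic} if for each $1\le k<K$ there is an affine function $h_k$ on $\R^d$, not identically zero on $S_{k+1}$, with
\[
h_k\le0 \ \text{ on } S_1\cup\dots\cup S_k,
\qquad
h_k\ge0 \ \text{ on } S_{k+1}\cup\dots\cup S_K .
\]
We scale $h_k$ so that its gradient $\av_k$ is a unit vector.

\medskip
This is the setting of \citet{BJ}, with their half-spaces written as inequalities and two tacit conditions made explicit. They rely on boundedness when they choose a bias that keeps $m$ units active on all of $\C$, and we use it for nothing else. They rely on $h_k$ not vanishing on $S_{k+1}$ when they divide by its slope along that segment.

We write $[\,\cdot\,]_+$ for $\max(\cdot,0)$, applied to each coordinate.

\medskip\noindent
{\bf Theorem 1:} {\em Let $\C\subset\R^d$ be a monotonic chain of $K$ segments of dimension $m$, and let $\kappa=K+m-1$. There are a $\kappa\times d$ matrix $A$ and a vector $\ao\in\R^\kappa$ with the following property. For every map $\phi:\C\to\R^m$ that is affine on each segment, there are a unique $m\times\kappa$ matrix $B$ and a unique $\tv\in\R^m$ such that
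\[
B[A\x+\ao]_+=\phi(\x)+\tv \qquad\text{for all } \x\in\C .
\]
In particular, if $\C$ has a flattening, then a network with $\kappa$ hidden units and no output bias flattens it exactly.}

\medskip
The case $m=1$ shows what to expect. A function that is affine on each edge of a polygonal path is determined by its values at the $K+1$ vertices. Any $K+1$ independent functions of this kind therefore generate all the others. In general the first segment needs $m+1$ values, but every later segment still needs just one.

\medskip\noindent
{\bf Proof:} Let the columns of $X$ be an orthonormal basis for the directions of $S_1$. Let $\ell_1,\dots,\ell_m$ be the coordinates of $X^T\x$, shifted by constants so as to be positive on $\C$. The rows of $A\x+\ao$ are $\ell_1,\dots,\ell_m,h_1,\dots,h_{K-1}$. Let $V$ be the vector space of functions $\C\to\R$ that are affine on each segment. Since $[h_k]_+$ equals $0$ on $S_1,\dots,S_k$ and equals $h_k$ on the later segments, $V$ contains the $K+m$ functions
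\begin{equation}\label{eq:basis}
1,\quad \ell_1,\dots,\ell_m,\quad [h_1]_+,\dots,[h_{K-1}]_+ .
\end{equation}

{\em These functions are independent.} Suppose that a linear combination of them vanishes on $\C$. Restricting it to $S_1$ shows that the coefficients of $1,\ell_1,\dots,\ell_m$ are zero. Restricting it to $S_2,S_3,\dots$ in turn then shows the same for $[h_1]_+,[h_2]_+,\dots$, because the only term left on $S_{k+1}$ is the multiple of $h_k$.

{\em The dimension of $V$ is at most $K+m$.} Choose $m+1$ affinely independent points in $S_1$, and for each $k<K$ one point of $S_{k+1}$ outside the affine hull of $S_k\cap S_{k+1}$. Suppose that $g\in V$ vanishes at these $K+m$ points. Then it vanishes on $S_1$. If it vanishes on $S_k$, it also vanishes on $S_{k+1}$, whose hull is spanned by the joint and the chosen point. So $g=0$.

Hence \eqref{eq:basis} is a basis of $V$. Expanding each coordinate of $\phi$ in this basis gives $B$ and $\tv$, since $[\ell_i]_+=\ell_i$ on $\C$. \hfill$\square$

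\medskip
It remains to count parameters. The network has $N'=\kappa(d+m+1)$ of them. Basri and Jacobs measure efficiency against their count of the degrees of freedom of a chain,
\[
N=m\Bigl(d-\frac{m+1}{2}\Bigr)+(K-1)(d-2).
\]
Both $d-\frac{m+1}{2}$ and $d-2$ are at least $d-m-1$, so $N\ge\kappa(d-m-1)$. For $d>m+1$ we obtain
\[
\frac{N'}{N}\le 1+\frac{2m+2}{d-m-1}.
\]
This implies their bound $\bigl(1+\frac{2}{\kappa}\bigr)\bigl(1+\frac{2m+3}{d-m-2}\bigr)$, which applies for $d>m+2$. The ratio is thus at most about $1$ when $d\gg m$, which is the sense in which they call the network almost optimal.

\section{Error Analysis}
\label{sec:error}

We next ask what the network does to noisy inputs. Let $\phi$ be a flattening, and let $f(\x)=B[A\x+\ao]_+$ be the network found above, now viewed as a function on all of $\R^d$.

Two unit vectors orthogonal to the $k$th joint describe the bend there. The first, $\w_k$, is parallel to $S_k$ and points out of it. The second, $\vv_k$, is parallel to $S_{k+1}$ and points into it. Let $\theta_k\in[0,\pi]$ be the angle between them, so that $\|\w_k-\vv_k\|\le\theta_k$. Following Basri and Jacobs, we bound the total bending of the chain and the tilt of the separating hyperplanes.

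\medskip\noindent
{\bf Theorem 2:} {\em Suppose that $\sum_k\theta_k\le T$ and that $\av_k^T\vv_k\ge1/c>0$ for all $k$. Then the flattening network $f$ satisfies
\[
\|f(\p)-f(\q)\|\le e^{cT}\|\p-\q\| \qquad\text{for all } \p,\q\in\R^d .
\]}

\noindent
{\bf Proof:} Write $\ell=(\ell_1,\dots,\ell_m)^T$ and $f=Q[\ell]_++\sum_k\bv_k[h_k]_+$. On $S_1$ we have $f=Q\ell$, and both $f$ and $\ell$ are isometries there, so $Q$ is orthogonal. Put $s_k=1+\sum_{j<k}\|\bv_j\|$. The maps $\ell$, $h_k$ and $[\,\cdot\,]_+$ are $1$-Lipschitz, so $f$ is $s_K$-Lipschitz.

On $S_k$ the network agrees with an affine map whose linear part is
\[
J_k=QX^T+\sum_{j<k}\bv_j\av_j^T ,
\]
and the operator norm of $J_k$ is at most $s_k$. A flattening sends $\w_k$ and $\vv_k$ to the same vector, the unit normal to the image of the joint that points toward the image of $S_{k+1}$. Therefore
\[
J_k\w_k=J_{k+1}\vv_k=J_k\vv_k+(\av_k^T\vv_k)\,\bv_k .
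\]
This gives $\|\bv_k\|\le c\,\theta_k s_k$, and so $s_{k+1}\le(1+c\theta_k)s_k\le e^{c\theta_k}s_k$. Since $s_1=1$, we get $s_K\le e^{cT}$. \hfill$\square$

\medskip
Taking $\q\in\C$ and $\p=\q+\delta$ shows that noise $\delta$ moves the embedded point by at most $e^{cT}\|\delta\|$. This is the bound of \citet{BJ}. They state it for $\delta$ that is perpendicular to the segment and small enough that no hidden unit switches on or off. Bounding the sum of the $\|\bv_k\|$ makes both restrictions unnecessary.

\section{Smaller Networks}
\label{sec:smaller}

The hidden layer in Theorem 1 serves all piecewise affine maps at once. For that purpose $\kappa$ units are necessary, since together with the constant they must span a space of dimension $\kappa+1$. If the hidden layer may depend on the map, the count shows how to economize.

\medskip\noindent
{\bf Corollary:} {\em Let $\C$ be a monotonic chain as in Theorem 1 that has a flattening, and let $D$ be the dimension of its affine hull. Then a network of the same form with $\kappa-(D-m)$ hidden units flattens $\C$ exactly.}

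\medskip\noindent
{\bf Proof:} The affine functions on $\R^d$ restrict to a subspace $U\subseteq V$ of dimension $D+1$. Since \eqref{eq:basis} is a basis, $U$ and the $[h_k]_+$ span $V$. A basis of $U$ can therefore be completed to a basis of $V$ by $\kappa-D$ of the $[h_k]_+$. So a flattening equals an affine map $F:\R^d\to\R^m$ plus a combination of these $\kappa-D$ units. After a translation, the coordinates of $F$ are positive on $\C$, and $m$ more units compute them. \hfill$\square$

\medskip
For example, take the staircase in $\R^d$ with vertices $0,\ \e_1,\ \e_1+\e_2,\ \dots,\ \e_1+\dots+\e_d$. It is monotonic, with $h_k$ proportional to $x_1+\dots+x_d-k$, and the single unit $[x_1+\dots+x_d]_+$ flattens it. This network has $d+2$ parameters, while $N=(d-1)^2$. Thus $N$ should be read as the cost of describing a chain, and not as a lower bound on every network that flattens it. We do not claim the bound of Theorem 2 for these smaller networks.

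\section{Discussion}

A new segment costs one hidden unit because it adds one dimension to the space of piecewise affine functions on the chain. Monotonicity ensures that the unit placed at the joint lies in this space and supplies the new dimension. Lengths and angles play no part until we ask about noise.

Basri and Jacobs go on to assemble monotonic chains into deeper networks for more complex manifolds. We have not revisited those constructions. They use the network for a single chain as a module, and Theorem 1 provides that module at the same size.

\end{document}
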